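# Finite Newton Methods for Two-Sided Piecewise Linear Systems: Lower Bounds and a Bandwidth Threshold

Claude

*Autonomous unpublished manuscript*

**Keywords:** Piecewise linear systems, damped Newton method, nested Newton method, M-matrix, iteration complexity

## Abstract

Yuan & Yan (2012) proposed the damped Newton method PLS-DN for piecewise linear systems with coefficient matrix $T$, without bounding its number of iterations. We determine how much better step sizes could achieve when $(T-I)^{-1}$ is a symmetric $M$-matrix. We allow all nonnegative step sizes that keep the residual norm within $2^d$ times its initial value, where $d$ is the dimension. This covers PLS-DN. With the best such step sizes, the worst-case number of iterations is $d^{\Theta(\log d)}$ when the $M$-matrix is tridiagonal or pentadiagonal, and $2^{\Theta(d)}$ once seven diagonals are allowed. The lower bounds hold on open sets of starting points, for ill-conditioned rational data of polynomial length. We also show that the nested Newton method of Brugnano & Casulli (2009) solves exactly $d(d+1)/2+1$ linear systems in the worst case, even for tridiagonal matrices.

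## 1 Introduction

Brugnano & Casulli (2009) and Yuan & Yan (2012) studied the *piecewise linear systems* (PLSs)

$$F(x):=x+(T-I)\,c(x)-b=0,\qquad c(x):=\max\{l,\min\{u,x\}\},\tag{1}$$

where $T\in\mathbb R^{d\times d}$ and $b,l,u\in\mathbb R^d$ are given, $l\le u$, and the maximum and minimum act componentwise. The earlier paper works under the following assumption, whose label we take from the later one.

**(A4)** $A:=(T-I)^{-1}$ is a symmetric $M$-matrix, that is, positive definite with nonpositive off-diagonal entries.

Under (A4), two nested Newton loops solve (1) with $O(d^2)$ linear systems. Yuan & Yan replace them by a single loop with a line search on $\|F\|$. Their method, PLS-DN, is defined for a much larger class of matrices. Its analysis addresses finite termination and the local rate of convergence.

We show that this analysis cannot be strengthened to a polynomial bound, even under (A4) with $A$ tridiagonal. No other line search on $\|F\|$ repairs this.

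### 1.1 Notation and Definitions

A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and logarithms have base 2. We write $\mathbf 1$ for the all-one vector and $e_i$ for the unit vectors. The matrix $A$ has *half-bandwidth* $p$ if $A_{ij}=0$ whenever $|i-j|>p$.

A *pattern* $\pi$ declares each index *lower*, *free* or *upper*. Its *cell* consists of the $x$ with $x_i\le l_i$, $l_i\le x_i\le u_i$ or $x_i\ge u_i$, respectively. On this cell $F$ agrees with an affine map with Jacobian $A^{-1}(A+P)$, where the diagonal 0/1 matrix $P$ marks the free indices. The unique zero $x^\pi$ of this map is the *Newton point* of $\pi$. The *standard pattern* of $x$ declares $i$ lower if $x_i<l_i$, upper if $x_i>u_i$, and free otherwise.

**Definition 1 (Admissible sequence).** *A sequence $x^{(0)},x^{(1)},\dots$ is admissible if*

$$\tilde x^{(k+1)}=x^{(k)}+t_k\,(x^{\pi_k}-x^{(k)}),\qquad x^{(k+1)}=\tilde x^{(k+1)}+\delta^{(k)},$$

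*where*

- *(i) $t_k\ge0$, and the cell of $\pi_k$ contains $x^{(k)}$;*
- *(ii) $\|\delta^{(k)}\|\le t_k\|F(x^{(k)})\|$, and $\delta_i^{(k)}=0$ unless $\tilde x_i^{(k+1)}\in\{l_i,u_i\}$;*
- *(iii) $\|F(\tilde x^{(k+1)})\|$ and $\|F(x^{(k+1)})\|$ are at most $2^d\|F(x^{(0)})\|$.*

Both versions of PLS-DN (Yuan & Yan, 2012, Algorithms 1 and 2) generate admissible sequences, for all line search parameters $\theta,\sigma\in(0,1)$. They decrease the residual, and the perturbation in Algorithm 2 has norm at most $(1-\sqrt{1-t_k\sigma})\|F(x^{(k)})\|\le t_k\|F(x^{(k)})\|$. Exact line search on $\|F\|$ is also covered. The step sizes may even be chosen with knowledge of the solution.

### 1.2 Motivating Examples

**Confined-unconfined flows:** Multiplying (1) by $A$ gives

$$Ax+c(x)=r,\qquad r:=Ab.\tag{2}$$

In the application of Brugnano & Casulli, $c(x)$ describes stored water and $A$ the exchange between grid cells. A single row of cells gives a tridiagonal $A$.

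**Box constrained least squares:** Under (A4), $T$ is positive definite. If $x$ solves (1), then $c(x)$ minimizes $\frac12y'Ty-b'y$ over $l\le y\le u$. All our examples therefore belong to the first application treated by Yuan & Yan.

### 1.3 Existing Bounds

For one-sided $M$-matrix systems, Newton's method needs $O(d)$ iterations (Brugnano & Casulli, 2008). For the corresponding linear complementarity problems (LCPs), every simple principal pivoting rule needs $O(d)$ pivots (Foniok et al., 2009). Papadopoulos & Hintermüller (2026) study how iteration counts of such Newton methods grow under mesh refinement.

Outside the $M$-matrix class, undamped Newton iterations can cycle (Ben Gharbia & Gilbert, 2012). Pivoting methods and solution paths can be exponentially long (Murty, 1978; Fathi, 1979; Gärtner et al., 2012). Such results do not by themselves apply to a line search, which may cross many cells in one step. The closest lower bound we know for a damped Newton method is due to Dussault et al. (2019): the Harker–Pang method can need $d$ iterations on Fathi's positive definite LCP. We know of no earlier superpolynomial lower bound under (A4).

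The order $d^{\Theta(\log d)}$ is familiar from parametric shortest paths (Gusfield, 1980; Carstensen, 1983). Our upper bound borrows Gusfield's idea of halving the problem.

### 1.4 Our Contribution

**Theorem 1 (Lower Bounds).** *Let $d\ge12$. In each case below there is a system (1) satisfying (A4), with rational data of length polynomial in $d$, and a nonempty open set of starting points from which every admissible sequence that reaches the solution uses at least $N$ distinct patterns.*

- *(a) $A$ is tridiagonal and $N=2^{m(m+1)/2}$, where $m$ is the largest integer with $(m+5)2^m\le d$. Thus $N=d^{(1/2-o(1))\log d}$.*
- *(b) $A$ has half-bandwidth 3 and $N=2^{\lfloor(d-7)/5\rfloor}$.*

In particular, PLS-DN performs at least $N$ iterations on these instances.

**Theorem 2 (Upper Bounds).** *Under (A4), from every starting point some admissible sequence with decreasing residuals reaches the solution within $3^d$ steps. The bound improves to $d^{\log d+O(1)}$ for half-bandwidth 1, and to $d^{4\log d+O(1)}$ for half-bandwidth 2.*

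Together these theorems give the worst-case cost of the best admissible damping:

| Half-bandwidth of $A$ | Iterations |
|---|---|
| 1 or 2 | $d^{\Theta(\log d)}$ |
| 3 or more | $2^{\Theta(d)}$ |

The nested method remains quadratic on all these systems. Theorem 3 gives its exact worst case.

Section 2 collects background. Sections 3 and 4 prove Theorems 1 and 2, Section 5 treats the nested method, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Mathematical Background

### 2.1 The Newton Path

The left side of (2) is continuous and strongly monotone, so $F$ is a homeomorphism. The *Newton path* from $x^{(0)}$ is

$$x(s):=F^{-1}\big(sF(x^{(0)})\big),\qquad 0\le s\le1.$$

Following it from cell to cell is a classical method (Katzenelson, 1965).

**Lemma 1.** *If $K$ standard patterns occur on the Newton path, then an admissible sequence with decreasing residuals reaches the solution within $K$ steps.*

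*Proof.* The points with a given standard pattern form a convex set on which $F$ is affine. Each pattern therefore occupies an interval of values of $s$. Hence there are $1=s_0>\dots>s_n=0$, with $n\le K$, such that $x([s_{k+1},s_k])$ lies in the cell of one pattern $\pi_k$. On this interval $x(s)-x^{\pi_k}$ is proportional to $s$. Take $t_k=1-s_{k+1}/s_k$ and $\delta^{(k)}=0$. □

### 2.2 One-Sided Systems

We use the standard fact that $(A+D)^{-1}\ge0$ entrywise for every diagonal $D\ge0$. The next statement adapts the usual monotonicity argument (Brugnano & Casulli, 2008; Foniok et al., 2009). It shows why our examples need both bounds.

**Proposition 1.** *Assume (A4) and $u=\infty$. A Newton iteration with standard patterns, arbitrary $t_k\in[0,1]$ and no perturbations uses at most $2d+1$ patterns.*

*Proof.* Let $P$ and $\hat P$ mark the free indices of consecutive patterns $\pi$ and $\hat\pi$. Subtracting their linear systems gives

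$$(A+\hat P)(x^{\hat\pi}-x^\pi)=(P-\hat P)(x^\pi-l).\tag{3}$$

An index turns from free to lower only if $x_i^\pi<l_i$, and from lower to free only if $x_i^\pi\ge l_i$. Thus the right side is nonpositive, and the Newton points decrease. An index that turns lower consequently stays lower, so each index changes state at most twice. □

## 3 Lower Bounds for Damped Newton Methods

We first compute rapidly oscillating functions by networks with nonnegative weights. We then build a system in which every admissible sequence must trace all the oscillations.

### 3.1 Monotone Networks

For $w\ge0$ define the dead-zone function

$$S_w(a):=a-\max\{0,\min\{w,a\}\}.$$

It is 1-Lipschitz and vanishes at zero, and $S_0$ is the identity.

**Definition 2 (Monotone network).** *A monotone network with $d$ nodes consists of a strictly lower triangular matrix $C\ge0$ and vectors $\alpha,\beta,w$, all rational, with $w\ge0$ and $\alpha_jw_j=0$ for every $j$. On input $s\in[0,1]$ it computes*

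$$v_j(s)=S_{w_j}\big([Cv(s)]_j+\alpha_js+\beta_j\big),\qquad j=1,\dots,d.\tag{4}$$

*It has $N$ valleys if there are $2^{-d}\le\xi_1<\dots<\xi_N\le1$ such that $v_d(\xi_i)\le0$ for all $i$, and $v_d\ge1$ somewhere between any two consecutive $\xi_i$.*

Nodes with $w_j>0$ are *gates* and form the set $\mathcal G$. The other nodes are *linear* and form the set $\mathcal L$. Only linear nodes read $s$.

Our first network iterates the tent map, as in Telgarsky (2016). It avoids negative weights by carrying each signal together with its negative, as in the dual-rail construction of Goldschlager (1977).

**Lemma 2.** *For $m\ge1$ there is a monotone network with $5m+2$ nodes and $2^{m-1}$ valleys in which each node depends only on the three preceding nodes.*

*Proof.* The first two nodes hold $a$ and $-a$, where $a=2s-1$. Whenever the last two nodes hold $v_j=a\in[-1,1]$ and $v_{j+1}=-a$, append

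$$\begin{aligned}
v_{j+2}&=S_1(v_j+1)=\max\{a,0\},\\
v_{j+3}&=S_1(v_j)=\min\{a,0\},\\
v_{j+4}&=v_{j+1}=-a,\\
v_{j+5}&=4v_{j+2}+2v_{j+4}-1=2|a|-1,\\
v_{j+6}&=4v_{j+3}+2v_{j+4}+1=1-2|a|.
\end{aligned}$$

After $m$ rounds, the output at $s=i/2^m$ is $(-1)^{i+1}$. The positive even values of $i$ give the valleys. □

A *chain* is a network in which each node depends only on its predecessor. It has no room for a second signal, yet it can still oscillate superpolynomially often.

**Lemma 3.** *For $m\ge1$ there is a chain with at most $(m+5)2^m$ nodes and $2^{m(m+1)/2}$ valleys, whose coefficients have $O(m^2)$ bits each.*

The proof, in Appendix A.1, treats the chain as a program with one register. The program shrinks the register, adds a sawtooth, extracts one digit of that sawtooth, and subtracts the sawtooth again. Roughly doubling the length thereby multiplies the number of teeth by a large radix. Adding and later removing an intermediate result is an idea from the register programs of Ben-Or & Cleve (1992).

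### 3.2 From Networks to Piecewise Linear Systems

Fix a monotone network, a small $\eta\in(0,1)$ and a large $M\ge1$. Let $\Pi$ be the diagonal 0/1 matrix that marks $\mathcal L$, and put

$$\Theta:=\operatorname{diag}(\eta,\eta^2,\dots,\eta^d),\qquad \Lambda:=\tfrac12\Pi+M(I-\Pi),\qquad W:=\Theta\Lambda,$$

$$E:=\Theta^{-2}C'\Theta^2,\qquad B:=I-C-E-\tfrac14\Pi.$$

The weak feedback $E$ makes $\Theta B\Theta^{-1}$ symmetric. The factor $M$ makes errors at gates expensive in the residual norm. Define

$$A:=\Lambda^{-1}\Theta B\Theta^{-1}\Lambda^{-1},\qquad T:=I+A^{-1},\qquad b:=WB^{-1}\beta.\tag{5}$$

For a gate $j$ let $l_j=0$ and $u_j=\eta^jw_j/M$. For a linear node let $l_j=-\infty$ and $u_j=\infty$ for now. These bounds are made finite at the end of Appendix A.3.

In the variable $z=W^{-1}x$ we have $c(x)=\Theta\Lambda^{-1}q(z)$, where

$$q_j(z):=\begin{cases}z_j/4,&j\in\mathcal L,\\ \max\{0,\min\{w_j,M^2z_j\}\},&j\in\mathcal G.\end{cases}$$

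Let $f:=-4\alpha$, which vanishes on $\mathcal G$, and define the *defect*

$$h(z,s):=B(z-sf)+q(z)-\beta.\tag{6}$$

Substitution gives, for all $z$ and all real $s$,

$$F(Wz)=W\big(sf+B^{-1}h(z,s)\big).\tag{7}$$

In the next lemma and in Appendices A.2 and A.3, $O(\cdot)$ hides a factor that depends only on the network and is at most $2^{\mathrm{poly}(\ell)}$, where $\ell\ge d$ is the bit length of the network. This factor never depends on $M$ or on the iteration.

**Lemma 4 (Stability).** *One can choose a power of two $\eta$, independent of $M$ and with $1/\eta=O(1)$, such that (5) satisfies (A4) and*

$$|z_d-sf_d-v_d(s)|\le\tfrac14+O\big(\|h(z,s)\|+1/M\big)$$

*for all $z\in\mathbb R^d$ and $s\in[0,1]$.*

See Appendix A.2 for the proof. The next result, proved in Appendix A.3, shows that no choice of admissible steps can skip a valley.

**Proposition 2.** *Suppose a monotone network has $N\ge2$ valleys. Then there is a system (1) satisfying (A4), with finite rational data of length polynomial in $\ell$, such that:*

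- *(a) for $i>j$, $A_{ij}=0$ whenever $C_{ij}=0$;*
- *(b) from a nonempty open set of starting points, every admissible sequence that reaches the solution uses at least $N$ distinct patterns.*

*Proof of Theorem 1.* For (a), take the chain of Lemma 3. Maximality of $m$ gives $m=\log d-O(\log\log d)$. For (b), take the network of Lemma 2 with $m=\lfloor(d-2)/5\rfloor$. In both cases append nodes $v_j=v_{j-1}$ until there are $d$ nodes, and apply Proposition 2. □

**Remark 1.** Replacing $(l,u,b)$ by $(l-a,u-a,b-Ta)$ turns $F(x)$ into $F(x+a)$. The bad open set can therefore be placed around the origin, or around the starting point $\mathbf 1$ used in the least squares experiments of Yuan & Yan.

## 4 Upper Bounds for Narrow Bands

We now show that the exponential behavior of Theorem 1(b) is impossible for half-bandwidth $p\le2$. The Newton path satisfies

$$Ax+c(x)=r+sAF(x^{(0)}).\tag{8}$$

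For a set $J$ of consecutive indices, let $X_J(s)$ be the set of $x\in\mathbb R^d$ that satisfy the rows of (8) in $J$. A pattern on $J$ is *present at $s$* if it is the restriction of the standard pattern of some $x\in X_J(s)$.

We use the lemma of Sauer (1972) and Shelah (1972). A family of subsets *shatters* a set $Y$ if every subset of $Y$ is the intersection of $Y$ with a member of the family. If a family of subsets of an $n$-element set shatters no set of size $\nu+1$, then it has at most $\sum_{i\le\nu}\binom ni\le(n+1)^\nu$ members.

**Lemma 5.** *Let $\nu=2$ if $p=1$ and $\nu=8$ if $p=2$. At each $s$, at most $(2|J|+1)^\nu$ patterns on $J$ are present.*

*Proof.* Let $x,y\in X_J(s)$ and $g=x-y$. Then $[(A+D)g]_J=0$ for some diagonal $D\ge0$. Join two indices if they differ by at most $p$ and $g$ has the same nonzero sign at both. Consider the connected components of the support of $g$.

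No component $H$ is contained in $J$. Otherwise, since $A_{ij}g_ig_j\ge0$ for $i\in H$ and $j\notin H$, we would have

$$g_H'(A+D)_{HH}\,g_H=-\sum_{i\in H,\,j\notin H}A_{ij}g_ig_j\le0,$$

contradicting positive definiteness.

If $p=1$, it follows that $g$ cannot have alternating nonzero signs at three indices of $J$. The component of the middle index would lie between the other two.

If $p=2$, we claim that $g$ cannot have alternating nonzero signs at five indices $i_1<\dots<i_5$ of $J$ of equal parity. Suppose it does. The component of $i_3$ leaves $J$, say on the right, so its convex hull contains $[i_3,i_5]$. The component of $i_4$ also leaves $J$, so its convex hull contains $[i_3,i_4]$ or $[i_4,i_5]$. In that interval every pair of adjacent indices meets both components, because a component never skips two adjacent indices. Hence the signs alternate along the interval. Its endpoints have equal parity, so they have equal signs, a contradiction.

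A standard pattern on $J$ is determined by the outcomes of the $2|J|$ tests "$x_i\ge l_i$" and "$x_i>u_i$". Consider a set of tests shattered by $X_J(s)$. Its tests belong to distinct indices. Given any subset of it, choose $x$ passing exactly that subset and $y$ passing exactly the complementary subset. This realizes any prescribed nonzero signs of $x-y$ at these indices. A shattered set thus has at most two elements if $p=1$, and at most four of each parity if $p=2$. The Sauer–Shelah lemma completes the proof. □

*Proof of Theorem 2.* The bound $3^d$ follows from Lemma 1. Let $p\le2$.

For a fixed pattern on $J$, the pairs $(x,s)$ with $x\in X_J(s)$ and with that pattern form a convex set. The pattern is therefore present on an interval of values of $s$. Let $K_k$ be the largest number of patterns that are ever present on a set $J$ with $|J|\le2^k$. Then $K_0\le3$.

Split a set of at most $2^{k+1}$ consecutive indices into two consecutive parts of size at most $2^k$. A pattern present on the whole restricts to two patterns whose intervals intersect. Choose a common point for every such intersecting pair, and shrink each interval to the convex hull of the points chosen for it. Two compact intervals intersect only if the left endpoint of one lies in the other. There are at most $2K_k$ left endpoints. By Lemma 5, each lies in at most $(2^{k+1}+1)^\nu$ intervals from the other part. Thus

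$$K_{k+1}\le2\,(2^{k+1}+1)^\nu K_k,\qquad\text{so}\qquad \log K_k\le\tfrac{\nu}{2}k^2+O(k+1).$$

Taking $k=\lceil\log d\rceil$ bounds the number of standard patterns on the Newton path by $d^{(\nu/2)\log d+O(1)}$. Now apply Lemma 1. □

## 5 The Nested Newton Method

We state the nested method of Brugnano & Casulli (2009) in terms of patterns. It maintains a set $U$ of upper indices, initially empty, and a set $L$ of lower indices. Each *stage* has three steps.

- **(S.1)** Set $L:=\emptyset$.
- **(S.2)** Compute the Newton point $x$ of $(L,U)$ and set $L:=\{i\notin U:x_i<l_i\}$. Repeat until $L$ does not change.
- **(S.3)** Set $U:=\{i:x_i>u_i\}$. Stop if $U$ did not change, and otherwise begin a new stage.

The variant with the two bounds exchanged is equivalent under $x\mapsto-x$. Yuan & Yan quote a bound of $d(d+1)/2$ iterations for these methods. We count all linear systems, including the initial one.

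**Theorem 3 (Exact Worst Case).** *Under (A4) the nested method solves at most $d(d+1)/2+1$ linear systems. For every $d\ge1$ and all sufficiently small $\varepsilon>0$, equality holds for the system (2) with*

$$A=\varepsilon\operatorname{tridiag}(-1,2,-1),\quad l=0,\quad u=\mathbf 1,\quad r=\tfrac12\mathbf 1+2d^3e_1-d^2e_d.\tag{9}$$

*On this system, carrying $L$ over from one stage to the next does not reduce the count.*

The upper bound comes from the monotonicity argument of Brugnano & Casulli. Our contribution is the example, a uniform row of cells with a source at one end and a sink at the other. Each stage fills one more cell, after drying all the cells beyond it one at a time. Appendix A.4 contains the proof.

## 6 Conclusion

Under (A4), no damping that controls the residual (1) as in Definition 1 gives a polynomial Newton method. The best worst case is quasi-polynomial for half-bandwidth 1 or 2 and exponential from half-bandwidth 3 on. Nesting gives a quadratic worst case on the same systems.

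These results have three limits. The examples of Theorem 1 are badly conditioned. They do not address line searches on other merit functions, such as the convex potential of (2). Finally, Theorem 2 uses path-following steps, so it is not an upper bound for the Armijo rule of PLS-DN. For tridiagonal matrices, the constant multiplying $\log d$ in the exponent lies between $1/2$ and $1$, and we have not determined it.

## Appendix

## A Technical Proofs

### A.1 Proof of Lemma 3

*Proof.* A chain is a sequence of instructions $v\leftarrow S_w(\gamma v+\alpha s+\beta)$, with $\gamma\ge0$ and $\alpha w=0$, applied to a register that starts at zero. Since $-S_w(-a)=S_w(a+w)$, replacing every instruction $\varphi$ by $v\mapsto-\varphi(-v)$ gives another such program of the same length. We call it the *mirror* program.

Put $N_j=2^{j(j+1)/2}$, $N=N_m$ and $\varepsilon=1/(12N)$. Let $s\in(0,1)$ be an odd multiple of $1/(4N)$, and let $g_j$ be the fractional part of $N_js$. Then

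$$3\varepsilon\le g_j\le1-3\varepsilon,\qquad 0\le j\le m.$$

We construct programs $\mathcal P_j$ that, for all such $s$, map every register value $y\in[-2,2]$ to $y+g_j$. The mirror of $\mathcal P_j$ then maps $y$ to $y-g_j$.

The program $\mathcal P_0$ is $v\leftarrow v+s$. For $j\ge1$ put $n=2^j$, and write $ng_{j-1}=a+g_j$ with $a\in\{0,\dots,n-1\}$. The program $\mathcal P_j$ is as follows.

| Line | Instruction | Register afterwards |
|---|---|---|
| 1 | $v\leftarrow\varepsilon v/n$ | $\varepsilon y/n$ |
| 2 | $\mathcal P_{j-1}$ | $g_{j-1}+\varepsilon y/n$ |
| 3 | $v\leftarrow nv-n$ | $a-n+g_j+\varepsilon y$ |
| 4 | $n$ times $v\leftarrow S_\varepsilon(v+1)$ | $a+g_j+\varepsilon y-\varepsilon(a+1)$ |
| 5 | $v\leftarrow\dfrac{v+\varepsilon}{(1-\varepsilon)n}$ | $g_{j-1}+\dfrac{\varepsilon(y+g_j)}{(1-\varepsilon)n}$ |
| 6 | mirror of $\mathcal P_{j-1}$ | $\dfrac{\varepsilon(y+g_j)}{(1-\varepsilon)n}$ |
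| 7 | $v\leftarrow(1-\varepsilon)nv/\varepsilon$ | $y+g_j$ |

To check line 4, note that $g_j+\varepsilon y\in[\varepsilon,1-\varepsilon]$. The first $n-a-1$ gates receive negative arguments and leave them unchanged. The remaining $a+1$ gates receive arguments at least $\varepsilon$, and each subtracts $\varepsilon$. Line 5 uses $a=ng_{j-1}-g_j$. The inputs to lines 2 and 6 lie in $[-2,2]$ because $\varepsilon\le1/12$, so the induction hypothesis applies.

The lengths satisfy $\ell_0=1$ and $\ell_j=2\ell_{j-1}+2^j+4$, which gives $\ell_m=(m+5)2^m-4$. Run $\mathcal P_m$ from $y=0$ and append $v\leftarrow2v-\frac12$. For $i=1,\dots,N$, the output is $0$ at $s=(4i-3)/(4N)$ and $1$ at $s=(4i-1)/(4N)$. Since $4N\le2^{\ell_m}$, these points give $N$ valleys. Every coefficient has $O(\log N)=O(m^2)$ bits. □

### A.2 Proof of Lemma 4

*Proof.* The matrix $\Theta B\Theta^{-1}$ is symmetric. Its diagonal entries are at least $3/4$, and its $(i,j)$ entry for $i>j$ is $-\eta^{i-j}C_{ij}\le0$. If $\eta(\|C\|_\infty+\|C'\|_\infty)<3/4$, it is strictly diagonally dominant, and (A4) follows.

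Since $C$ is nonnegative and nilpotent, $(I-C)^{-1}\ge0$ and $\Gamma:=\|(I-C)^{-1}\|_\infty=O(1)$. From $|S_w(a)|\le|a|$ we obtain

$$\|v(s)\|_\infty\le V:=1+\Gamma(\|\alpha\|_\infty+\|\beta\|_\infty).$$

Also $\|E\|_\infty\le\eta^2\|C'\|_\infty$. Choose $\eta$ to satisfy the preceding condition and $\Gamma\|E\|_\infty V\le1/8$. A power of two with $1/\eta=O(1)$ suffices.

Put $y=z-sf$ and $a=(C+E)y+\alpha s+\beta+h(z,s)$. Equation (6) reads

$$y_j=a_j\quad(j\in\mathcal L),\qquad y_j+\max\{0,\min\{w_j,M^2y_j\}\}=a_j\quad(j\in\mathcal G).$$

For a gate, $y_j=S_{w_j}(a_j)$ unless $y_j\in[0,w_j/M^2]$, and in that case both numbers lie in this interval. Comparison with (4) gives, componentwise,

$$|y-v|\le C|y-v|+E|y-v|+E|v|+|h|+w/M^2.$$

Move $C|y-v|$ to the left, multiply by $(I-C)^{-1}$, and use $\Gamma\|E\|_\infty\le1/2$. The result is

$$\|y-v\|_\infty\le\tfrac14+2\Gamma\big(\|h\|_\infty+\|w\|_\infty/M^2\big).\qquad\square$$

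### A.3 Proof of Proposition 2

*Proof.* Use the system (5), with $\eta$ from Lemma 4. Part (a) is immediate. We take $M$ to be a power of two exceeding finitely many quantities of size $O(1)$ that arise below, so $M$ has polynomial length.

The matrix $B$ has polynomial length and does not depend on $M$. The submatrix $(B^{-1})_{\mathcal{GG}}$ is diagonally similar to a positive definite matrix, hence invertible. By Cramer's rule, $B^{-1}$ and $((B^{-1})_{\mathcal{GG}})^{-1}$ have norm $O(1)$. The output of the network is not constant, so $f\ne0$ and $1/\|f\|=O(1)$.

*Step 1: Starting points.* Let

$$\Omega:=\{Wz:\|h(z,1)\|<1/M\}.$$

This set is open, and by (7) it contains $F^{-1}(Wf)$. Since $Wf$ does not depend on $M$ and $\|W\|\le M$, we have $\|F\|=O(1)$ on $\Omega$. By Definition 1(iii), there is $\rho=O(1)$ bounding all residual norms of all admissible sequences that start in $\Omega$.

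Suppose $\|F(Wz)\|\le\rho$. The gate rows of (7) give $[B^{-1}h(z,s)]_{\mathcal G}=O(1/M)$. Solving for $h_{\mathcal G}$ shows that, for every real $s$,

$$\|h(z,s)\|=O\big(\|h_{\mathcal L}(z,s)\|+1/M\big).\tag{10}$$

*Step 2: The defect stays small.* Fix an admissible sequence from $\Omega$ that reaches the solution. Write $x^{(k)}=Wz^{(k)}$, $\tilde x^{(k)}=W\tilde z^{(k)}$ and $x^\pi=Wz^\pi$. Put $s_0=1$ and $s_{k+1}=(1-t_k)s_k$.

Let $q^\pi$ be the affine map that agrees with $q$ on the cell of $\pi$, in the variable $z$. Define $h^\pi$ by replacing $q$ with $q^\pi$ in (6). Then $h^\pi$ is affine and $h^\pi(z^\pi,0)=0$. Since

$$(\tilde z^{(k+1)},s_{k+1})=(1-t_k)(z^{(k)},s_k)+t_k(z^{\pi_k},0),$$

we obtain

$$h^{\pi_k}(\tilde z^{(k+1)},s_{k+1})=(1-t_k)\,h(z^{(k)},s_k).\tag{11}$$

Linear nodes are always free. Thus $h^{\pi_k}_{\mathcal L}=h_{\mathcal L}$, and this affine map does not depend on $M$. The perturbation $\delta^{(k)}$ is supported on the gates, so $\|W^{-1}\delta^{(k)}\|\le t_k\rho/(M\eta^d)$. Whenever $t_k\le1$, it follows that

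$$\|h_{\mathcal L}(z^{(k+1)},s_{k+1})\|\le(1-t_k)\|h_{\mathcal L}(z^{(k)},s_k)\|+t_k\,O(1/M).$$

The right side is a convex combination, so errors do not accumulate. If $s_0,\dots,s_k\ge\xi_1$, then $t_0,\dots,t_{k-1}<1$, and (10) yields

$$\|h(z^{(k)},s_k)\|=O(1/M).\tag{12}$$

Such an iterate is not the solution when $M$ is large, by (7) and $\|s_kf\|\ge2^{-d}\|f\|$. Hence there is a first index $K$ with $s_{K+1}<\xi_1$. Steps $0,\dots,K$ are all performed before the solution is reached, and (12) holds for $k\le K$.

*Step 3: Long steps.* The step size $t_K$ may exceed one. For $k\le K$, equations (10)–(12) give

$$\|h(\tilde z^{(k+1)},s_{k+1})\|=O\big((1+t_k)/M\big).\tag{13}$$

By (7) and $\|W^{-1}\|=O(1)$,

$$|1-t_k|\,2^{-d}\|f\|\le\|s_{k+1}f\|\le O(1)+O\big((1+t_k)/M\big).$$

For large $M$ this implies $|1-t_k|\le O(1)+(1+t_k)/2$, so $t_k=O(1)$. The quantities in (11) and (13) are therefore $O(1/M)$ for all $k\le K$.

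*Step 4: One pattern per valley.* By Steps 2 and 3, there is $\gamma=O(1/M)$ such that, for every $k\le K$, both $(z^{(k)},s_k)$ and $(\tilde z^{(k+1)},s_{k+1})$ belong to $Z_{\pi_k}$, where

$$Z_\pi:=\{(z,s):\ \|h^\pi(z,s)\|_\infty\le\gamma,\ \ \|q(z)-q^\pi(z)\|_\infty\le\gamma\}.$$

For a gate $j$, the slopes of $q_j$ are $0$ and $M^2$, and $q_j^\pi$ has one of these slopes. Thus $q_j-q_j^\pi$ is a monotone function of $z_j$. For a linear node it is zero. It follows that $Z_\pi$ is convex.

On $Z_\pi$ we have $\|h\|_\infty\le2\gamma$. For large $M$, Lemma 4 therefore gives

$$|z_d-sf_d-v_d(s)|<\tfrac12\qquad\text{for }(z,s)\in Z_\pi,\ 0\le s\le1.\tag{14}$$

The intervals $[s_{k+1},s_k]$, $k\le K$, cover $[\xi_1,1]$. So for each valley $\xi_i$, some $Z_{\pi_k}$ contains a point with $s=\xi_i$. At that point $z_d-sf_d<\frac12$, by (14).

Suppose one pattern $\pi$ served two valleys. The segment joining the two points lies in $Z_\pi$, and $z_d-sf_d<\frac12$ along it. But the segment passes a value of $s$ with $v_d(s)\ge1$, contradicting (14). Hence at least $N$ distinct patterns are used.

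*Step 5: Finite bounds.* Give the linear nodes the bounds $\pm R$, where $0<R\le\infty$. Since $l\le0\le u$, we have $x'c(x)\ge0$. The identity $Ax+c(x)=A(F(x)+b)$ then gives $x'Ax\le x'A(F(x)+b)$. Thus, for every $R$,

$$\|F(x)\|\le\rho\quad\Longrightarrow\quad\|x\|\le\|A\|\,\|A^{-1}\|\,(\rho+\|b\|).$$

Choose an integer $R$ of polynomial length exceeding this bound. The finite and infinite systems have the same sublevel set $\{\|F\|\le\rho\}$. They agree on it, and there all linear nodes lie strictly between their bounds. Their admissible sequences from $\Omega$ therefore coincide. □

### A.4 Proof of Theorem 3

*Proof. Upper bound.* Let $G(x)=Ax+c(x)-r$. Define $G_U$ by replacing $c_i(x)$ with $u_i$ for $i\in U$, and with $\max\{l_i,x_i\}$ for $i\notin U$. Then $G_U\ge G$.

Within a stage, identity (3) shows that the iterates decrease. Thus $L$ grows, and the stage ends at the zero $x_U$ of $G_U$. Let $\hat U=\{i:[x_U]_i>u_i\}$. Then $G_{\hat U}(x_U)=G(x_U)\le0$. Moreover,

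$$G_{\hat U}(x_U)=(A+D)(x_U-x_{\hat U})$$

for some diagonal $D\ge0$, so $x_{\hat U}\ge x_U$. Hence $U$ grows from stage to stage, and $\hat U=U$ implies $G(x_U)=0$.

In a stage that is not the last, the final $L$ omits $U$ and at least one more index. That stage solves at most $d-|U|$ systems. The last stage solves at most $d-|U|+1$. Summing gives the bound.

*The example.* Let $(k,n)$ denote the pattern whose first $k$ indices are upper, whose last $n$ indices are lower, and whose other indices are free. Suppose first that $k+n<d$.

Use the unknowns $x_i$ at free indices and $y_i=\varepsilon x_i$ elsewhere. As $\varepsilon\to0$, the linear system for the Newton point of (9) tends to a nonsingular block triangular system. Its solution is

$$\begin{aligned}
y_i&=(k+1-i)\Big(\frac{2d^3}{k+1}-\frac i4\Big)>0,&&1\le i\le k,\\
y_{d+1-i}&=(n+1-i)\Big(\frac i4-\frac{d^2}{n+1}\Big)<0,&&1\le i\le n,\\
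x_i&=\frac12+[e_{k+1}]_i\Big(\frac{2d^3}{k+1}-\frac k4\Big)+[e_{d-n}]_i\Big(\frac n4-\frac{d^2}{n+1}\Big),&&k<i\le d-n.
\end{aligned}$$

Here $x_{k+1}\ge\frac12+2d^2-\frac{d-1}4-d^2>1$. If $d-n>k+1$, then $x_{d-n}\le\frac12+\frac{d-1}4-d<0$. All other free coordinates equal $\frac12$.

There are finitely many patterns, so these strict comparisons with the bounds hold for all small $\varepsilon$. For $k<d$, the stage with $U=\{1,\dots,k\}$ therefore visits

$$(k,0),\ (k,1),\ \dots,\ (k,d-k-1),$$

and ends with $U=\{1,\dots,k+1\}$.

If $k+n=d$, no index is free, and $Ax\ge r-\mathbf 1$. Since $A^{-1}\ge0$,

$$\varepsilon x_i\ge(d+1-i)\Big(\frac{2d^3}{d+1}-\frac i4\Big)-\frac{d^2i}{d+1}\ge\frac{d^3}{d+1}-\frac d4>0.$$

Thus $x>\mathbf 1$ for small $\varepsilon$. In particular, the stage with $k=d$ solves one system and stops. The total is

$$\sum_{k=0}^{d-1}(d-k)+1=\frac{d(d+1)}2+1.$$

If $L$ is carried over, stage $k\ge1$ begins with the pattern $(k,d-k)$. Its Newton point is positive, so $L$ becomes empty and the stage proceeds as before. □

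## References

- Ben Gharbia, I. and Gilbert, J. C. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Mathematical Programming*, 134:349–364, 2012.
- Ben-Or, M. and Cleve, R. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21:54–58, 1992.
- Brugnano, L. and Casulli, V. Iterative solution of piecewise linear systems. *SIAM Journal on Scientific Computing*, 30:463–472, 2008.
- Brugnano, L. and Casulli, V. Iterative solution of piecewise linear systems and applications to flows in porous media. *SIAM Journal on Scientific Computing*, 31:1858–1873, 2009.
- Carstensen, P. J. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.
- Dussault, J.-P., Frappier, M., and Gilbert, J. C. A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem. *EURO Journal on Computational Optimization*, 7:359–380, 2019.
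- Fathi, Y. Computational complexity of LCPs associated with positive definite symmetric matrices. *Mathematical Programming*, 17:335–344, 1979.
- Foniok, J., Fukuda, K., Gärtner, B., and Lüthi, H.-J. Pivoting in linear complementarity: two polynomial-time cases. *Discrete & Computational Geometry*, 42:187–205, 2009.
- Gärtner, B., Jaggi, M., and Maria, C. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3:168–195, 2012.
- Goldschlager, L. M. The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 9(2):25–29, 1977.
- Gusfield, D. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.
- Katzenelson, J. An algorithm for solving nonlinear resistor networks. *Bell System Technical Journal*, 44:1605–1620, 1965.
- Murty, K. G. Computational complexity of complementary pivot methods. *Mathematical Programming Study*, 7:61–73, 1978.
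- Papadopoulos, I. P. A. and Hintermüller, M. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.
- Sauer, N. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.
- Shelah, S. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41:247–261, 1972.
- Telgarsky, M. Benefits of depth in neural networks. In *Conference on Learning Theory*, 2016.
- Yuan, X.-T. and Yan, S. Nondegenerate piecewise linear systems: a finite Newton algorithm and applications in machine learning. *Neural Computation*, 24:1047–1084, 2012.
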